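# Sparse Eigenvalues Govern Parallel Coordinate Descent for $L_1$-Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shotgun and its accelerated successors guarantee linear speedups for up to about $d/\rho$ parallel updates, where $d$ is the number of features and $\rho$ is the spectral radius of their Gram matrix. We give an accelerated parallel coordinate method, Choke, which raises this limit to order $d/\sqrt{\rho_k}$. Here $\rho_k\le\min\{k,\rho\}$ is the largest eigenvalue among Gram matrices of $k$ features, and $k=O(s\log^2 d)$ when the solution has $s$ non-zeros. No restricted strong convexity, incoherence, or statistical model is assumed. In particular, every design matrix admits linear speedups up to order $d/(\sqrt s\log d)$, including those for which the earlier limit is a constant.

## 1. Introduction

The Lasso and sparse logistic regression are used when there are many features and few are expected to matter. Stochastic coordinate descent suits these problems well (Shalev-Shwartz & Tewari, 2009). Bradley et al. (2011) showed that its parallel version, Shotgun, gains a factor $P$ from $P$ simultaneous updates until $P$ is about $d/\rho$.

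Later work generalized the step sizes (Richtárik & Takáč, 2016) and improved the rate from $1/T$ to $1/T^2$ (Luo et al., 2014; Fercoq & Richtárik, 2015). In these bounds, linear speedup still ends near $d/\rho$. With $n$ samples, this limit never exceeds $n$. If all features share a sizable common component, it is a constant, however sparse the solution is.

Momentum is known to permit larger batches for finite sums (Allen-Zhu, 2018) and for quadratics (Garg & Dereziński, 2026). Applying the finite-sum result to a regularized dual suggests a limit of $d/\sqrt\rho$, up to logarithms. That limit still depends on the spectrum of all $d$ features.

We show that only small sets of features matter. In Sec. 3 we present *Choke*, named after the device that narrows a shotgun's spread, and prove that its speedup is linear up to order $d/\sqrt{\rho_k}$. Its rate loses no logarithmic factor, and its bound is within a constant of the bound of Fercoq and Richtárik, or better, for every $P$. The replacement of $\rho$ by $\rho_k$ is our main contribution. In Sec. 4 we show that each iteration reads only $P$ columns of the data.

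Sparsity has improved optimization bounds before, under restricted strong convexity or growth conditions (Agarwal et al., 2012; Garber, 2025). We need neither. Scherrer et al. (2012) obtain a block spectral radius, but scan a whole block of features for each update.

Full-gradient methods can also exploit the $L_1$ norm of the solution $x^*$. After $K$ passes, their error is $O(\|x^*\|_1^2\log d/K^2)$ (Nesterov, 2005) or $\tilde O(\rho\|x^*\|_1^2/K^3)$ (Ouyang, 2026; Loginov et al., 2026; Martínez-Rubio et al., 2026). These bounds are not comparable with ours, which keeps the smaller norm $\|x^*\|_2^2$ of sequential coordinate descent.

## 2. $L_1$-Regularized Loss Minimization

We work in the setting of Bradley et al. (2011). Each of the $d$ features is duplicated with a sign change, giving a matrix $A\in\mathbb R^{n\times N}$ with $N=2d$ and unit-norm columns $A_j$. The problem is

$$\min_{x\in\mathbb R^N_+}F(x)=\sum_{i=1}^n \ell\big((Ax)_i,y_i\big)+\lambda\sum_{j=1}^N x_j, \tag{1}$$

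where $\ell$ is a non-negative convex loss and $\lambda\ge0$. The weights $x_j-x_{d+j}$ have $L_1$-regularized loss at most $F(x)$, and the two problems have the same optimal value. The formula in (1) defines $F$ on all of $\mathbb R^N$.

**Assumption 2.1.** *$F$ is convex and differentiable, and there is $\beta>0$ such that for all $x,h\in\mathbb R^N$,*
$$F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac\beta2\|Ah\|^2 .$$

This is the assumption used for Shotgun. It holds with $\beta=1$ for the Lasso and $\beta=1/4$ for logistic regression. Unmarked norms are Euclidean.

Fix a minimizer $x^*\neq0$ of (1). (If $0$ is optimal, our algorithm is exact, since $0$ is one of its candidates.) Write

$$F^*=F(x^*),\qquad \Delta=F(0)-F^*,\qquad C=\beta\|x^*\|^2+2F(0),\qquad s=\frac{\|x^*\|_1^2}{\|x^*\|^2}.$$

The *effective sparsity* $s$ lies between $1$ and the number of non-zeros of $x^*$. Optimality gives $\langle\nabla F(x^*),x^*\rangle=0$, so Assumption 2.1 yields

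$$\Delta\le\tfrac\beta2\|Ax^*\|^2. \tag{2}$$

Let $\rho$ be the spectral radius of $A^TA$. For an integer $k\geq 1$, the *sparse eigenvalue* is
$$\rho_k=\max_{|S|\le k}\lambda_{\max}(A_S^TA_S)\le\min\{k,\rho\}.$$
Duplicating features changes these quantities by at most a factor of 2. Finally, $P\in\{1,\dots,N\}$ is the number of parallel updates, $p=P/N$, and $L=\ln(2N)$.

### 2.1. Known Bounds

We quote two results for comparison. Our proofs use neither.

**Theorem 2.1** (Bradley et al., 2011). *If $P<N/\rho+1$, then Shotgun satisfies*
$$\mathbf E[F(x^{(T)})]-F^*\le \frac{dC}{(T+1)P}.$$

**Theorem 2.2** (Fercoq & Richtárik, 2015, Theorem 3, applied to (1)). *Let $\eta=1+\frac{(P-1)(\rho-1)}{N-1}$. With uniformly random sets of $P$ coordinates, APPROX satisfies*
$$\mathbf E[F(x^{(T)})]-F^*\le\frac{4N^2}{((T-1)P+2N)^2}\Big((1-p)\Delta+\tfrac{\beta\eta}2\|x^*\|^2\Big).$$

By Theorem 2.2 and (2), the iteration bound of APPROX for error $\epsilon$ has order

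$$\Big(\frac NP+\sqrt{\frac{\rho N}{P}}\Big)\sqrt{\frac{\beta\|x^*\|^2}{\epsilon}}+\frac NP\sqrt{\frac\Delta\epsilon}. \tag{3}$$

## 3. Parallel Coordinate Descent with Narrow Updates

Shotgun gives every weight the same step size, so all features can interfere at once. Choke gives full steps only to large weights. Each weight has the form $\varphi'(\theta)$ for a real *score* $\theta$, and gradient steps act on the scores.

Given a scale $\tau>0$, define

$$w(\theta)=\begin{cases}0,&\theta<0,\\ \cosh(L\theta/\tau)/\cosh L,&0\le\theta\le\tau,\\ 1,&\theta>\tau,\end{cases}\qquad \varphi'(\theta)=\int_0^\theta w,\qquad \varphi(\theta)=\int_0^\theta\varphi'.$$

The function $w$ is non-decreasing and acts as a step size. On $[0,\tau]$, integration gives $w=1/\cosh L+(L/\tau)^2\varphi$. Since $\varphi$ is non-decreasing and $\cosh L\ge N$,

$$w(\theta)\le \frac1N+\frac{L^2}{\tau^2}\varphi(\theta)\qquad\text{for all }\theta. \tag{4}$$

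We apply $\varphi'$ to vectors entrywise. Given a second parameter $\sigma\ge1/p$, set

$$\kappa=\frac p2,\qquad \gamma=\frac1{6\sigma^2},\qquad W_t=\frac{(t+1/p)^2}{24\beta\sigma^2},\qquad \alpha_t=W_t-W_{t-1}.$$

> **Algorithm 1: Choke**
>
> *One run.* Start from $x_0=u_0=\theta_0=z_0=\hat v_0=0\in\mathbb R^N$. For $t=1,2,\dots$:
>
> 1. Set $q_t=(W_{t-1}x_{t-1}+\alpha_t\hat v_{t-1})/W_t$.
> 2. Set $u_t=(1-\kappa)u_{t-1}+\kappa\theta_{t-1}-\alpha_t\nabla F(q_t)$.
> 3. Draw a uniformly random set $S_t$ of $P$ coordinates.
> 4. In parallel for $j\in S_t$, set $\theta_{t,j}=u_{t,j}$. Keep the other entries of $\theta$, and let $z_t=\varphi'(\theta_t)$.
> 5. Set $\hat v_t=z_{t-1}+(z_t-z_{t-1})/p$ and $x_t=(W_{t-1}x_{t-1}+\alpha_t\hat v_t)/W_t$.
>
> *Output for a budget of $T$ iterations.* Make independent runs of lengths $\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots,0$. Return as $x^{(T)}$ the final iterate with the smallest objective.

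Step 2 is implicit: only the entries in $S_t$ are computed (Sec. 4).

Several ingredients are borrowed. The pull of $u$ toward $\theta$ is the negative momentum of Allen-Zhu (2018), with one anchor per index as in Zhou (2019). Step 5 is the extrapolation of APPROX, and Step 1 is an optimistic average as in Cutkosky (2019). On $[0,\tau]$, $\varphi$ is conjugate to a hyperbolic entropy (Ghai et al., 2020).

The next theorem shows why $\varphi$ limits interference. Its weighted Cauchy–Schwarz step is familiar from the $k$-support norm (Argyriou et al., 2012). For $a,b\in\mathbb R^N$, let
$$D(a,b)=\sum_j\big[\varphi(a_j)-\varphi(b_j)-\varphi'(b_j)(a_j-b_j)\big].$$

**Theorem 3.1.** *Let $h=\varphi'(a)-\varphi'(b)$. Then $\|h\|^2\le2D(a,b)$. If $k$ is an integer with $k\ge2+(L/\tau)^2\sum_j(\varphi(a_j)+\varphi(b_j))$, then also*
$$\|Ah\|^2\le2\rho_kD(a,b).$$

**Proof.** Let $D_j$ be the $j$th term of $D(a,b)$, and let $\omega_j=\max\{w(a_j),w(b_j)\}\le1$. Since $w$ is monotone,
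$$\tfrac12h_j^2=\int_{b_j}^{a_j}\big(\varphi'(r)-\varphi'(b_j)\big)w(r)\,dr\le\omega_j\int_{b_j}^{a_j}\big(\varphi'(r)-\varphi'(b_j)\big)dr=\omega_jD_j .$$
Summing proves the first claim.

For the second, take any unit vector $e\in\mathbb R^n$. By Cauchy–Schwarz,
$$\langle e,Ah\rangle^2\le\Big(\sum_j\sqrt{2\omega_jD_j}\,|\langle e,A_j\rangle|\Big)^2\le2D(a,b)\sum_j\omega_j\langle e,A_j\rangle^2 .$$
We have $\omega_j\in[0,1]$, and $\sum_j\omega_j\le k$ by (4). So the last sum is at most the sum of the $k$ largest values $\langle e,A_j\rangle^2$, which is at most $\rho_k$. ∎

### 3.1. Choke Convergence Analysis

Our main result is stated in terms of

$$R_0^2=\|x^*\|^2+\frac{\Delta}{18\beta\sigma^2p^2},\qquad R^2=R_0^2+2\tau\|x^*\|_1,\qquad \tau^*=\frac{R_0^2}{\|x^*\|_1}.$$

**Theorem 3.2.** *Let $F$ satisfy Assumption 2.1. Suppose $k\ge2+26L^2R^2/\tau^2$ is an integer and $\sigma\ge\max\{N/P,\sqrt{\rho_k}\}$. Then for every $T\ge0$,*

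$$\mathbf E[F(x^{(T)})]-F^*\le\frac{144\,\beta\sigma^2R^2}{(T+N/P)^2}. \tag{5}$$

*In particular:*

*(a) Let $k=\lceil80sL^2\rceil$, $\sigma\ge\max\{N/P,\sqrt{\rho_k}\}$ and $\tau=\tau^*$. Then*
$$\mathbf E[F(x^{(T)})]-F^*\le\frac{432\,\beta\sigma^2\|x^*\|^2+24(N/P)^2\Delta}{(T+N/P)^2}.$$

*(b) Let $\lambda>0$, $\sigma=N/P$ and $\tau=\lambda/\beta$. If $P\le N/\sqrt{\rho_k}$ for $k=\lceil2+26\beta CL^2/\lambda^2\rceil$, then*
$$\mathbf E[F(x^{(T)})]-F^*\le\frac{144\,C}{(1+PT/N)^2}.$$

By part (a) with the smallest allowed $\sigma$, error $\epsilon$ is reached in a number of iterations of order

$$\Big(\frac NP+\sqrt{\rho_k}\Big)\sqrt{\frac{\beta\|x^*\|^2}{\epsilon}}+\frac NP\sqrt{\frac\Delta\epsilon}. \tag{6}$$

This is (3) with $\sqrt{\rho N/P}$ replaced by $\sqrt{\rho_k}$. The speedup is linear up to $P^*=N/\sqrt{\rho_k}$. In that range we take $\sigma=N/P$, so the step sizes do not involve $\rho_k$.

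Part (a) needs one tuned scalar, which Sec. 4.2 finds by a logarithmic search. Part (b) needs no tuning and has the same problem constant $C$ as Theorem 2.1.

The proof uses one potential to measure progress and to verify the hypothesis of Theorem 3.1. Set $v_t=\varphi'(u_t)$, $\xi_t=\hat v_t-v_t$ and $\Lambda=6R^2$. Define

$$H(a)=\sum_j\varphi(a_j)-\langle x^*,a\rangle+\tfrac12\|x^*\|^2+\tau\|x^*\|_1,$$

$$\Phi_t=W_t\big(F(x_t)-F^*\big)+(1-\kappa)H(u_t)+\tfrac12H(\theta_t)+\gamma\|A\xi_t\|^2 .$$

Let $\mathbf E_t$ denote expectation over $S_t$ given $S_1,\dots,S_{t-1}$. Note that $u_t$ and $v_t$ do not depend on $S_t$.

**Lemma 3.3.** *For all $t\geq 1$ and $a\in\mathbb R^N$:*

1. *$\beta\alpha^2/(W_{t-1}+\alpha)\le\gamma$ for all $\alpha\in[0,\alpha_t]$.*
2. *$x_t\ge0$.*
3. *$H(a)\ge0$ and $\sum_j\varphi(a_j)\le2H(a)+R^2$.*
4. *$\mathbf E_t[\xi_t]=0$ and $\mathbf E_t\|A\xi_t\|^2\le\frac2pD(\theta_{t-1},u_t)$.*

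*In particular, every term of $\Phi_t$ is non-negative.*

**Proof.** (1) We have $\alpha_t=(2(t+1/p)-1)/(24\beta\sigma^2)$, so $\beta\alpha_t^2/W_t\le4/(24\sigma^2)=\gamma$. The expression in the claim increases with $\alpha$.

(2) The formula for $\alpha_t$ gives $(1-p)\alpha_{t+1}\le\alpha_t$. Since $z_t\ge0$, it suffices to show $W_tx_t\ge\alpha_tz_t/p$. This is an equality for $t=1$, and by induction
$$W_{t+1}x_{t+1}=W_tx_t-\frac{(1-p)\alpha_{t+1}}pz_t+\frac{\alpha_{t+1}}pz_{t+1}\ge\frac{\alpha_{t+1}}pz_{t+1}.$$

(3) Since $\varphi(\theta)\ge\frac12(\theta-\tau)_+^2$, every $c\ge0$ satisfies $c\theta\le\varphi(\theta)+c\tau+c^2/2$. Taking $c=x_j^*$ and summing gives $H\ge0$. Taking $c=2x_j^*$ gives
$$2\langle x^*,a\rangle\le\sum_j\varphi(a_j)+2\tau\|x^*\|_1+2\|x^*\|^2.$$
Hence $2H(a)\ge\sum_j\varphi(a_j)-\|x^*\|^2$, and $\|x^*\|^2\le R^2$.

(4) Let $h=v_t-z_{t-1}$, and let $h_S$ be $h$ with the entries outside $S_t$ set to zero. Then $\xi_t=h_S/p-h$, which has mean zero. Two distinct coordinates both lie in $S_t$ with probability $p_2=\frac{P(P-1)}{N(N-1)}\le p^2$. The columns have unit norm, so
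$$\mathbf E_t\|A\xi_t\|^2=\frac{p_2\|Ah\|^2+(p-p_2)\|h\|^2}{p^2}-\|Ah\|^2\le\frac{\|h\|^2}p .$$
Now apply the first claim of Theorem 3.1. ∎

The next lemma is the core of the analysis. To apply Theorem 3.1 we need a bound on the new scores, but that bound itself comes from Theorem 3.1. We resolve this by increasing the step continuously from zero. Related self-bounding arguments appear in work on generalized smoothness (Li et al., 2023).

**Lemma 3.4.** *Under the hypotheses of (5), suppose $\Phi_{t-1}<\Lambda$ and $H(u_{t-1})<\Lambda$. Then $H(u_t)<\Lambda$ and $\mathbf E_t[\Phi_t]\le\Phi_{t-1}$.*

**Proof.** Put $\Psi=\Phi_{t-1}-(\frac12-\kappa)H(\theta_{t-1})$. Then $\Psi<\Lambda$, and
$$\Psi=W_{t-1}\big(F(x_{t-1})-F^*\big)+(1-\kappa)H(u_{t-1})+\kappa H(\theta_{t-1})+\gamma\|A\xi_{t-1}\|^2 .$$

*A noiseless partial step.* For $\alpha\in[0,\alpha_t]$, define
$$W=W_{t-1}+\alpha,\qquad q=\frac{W_{t-1}x_{t-1}+\alpha\hat v_{t-1}}W,\qquad g=\nabla F(q),$$
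$$u=(1-\kappa)u_{t-1}+\kappa\theta_{t-1}-\alpha g,\qquad v=\varphi'(u),\qquad \bar x=\frac{W_{t-1}x_{t-1}+\alpha v}W .$$
These are continuous in $\alpha$, because a differentiable convex function has a continuous gradient. Also $\bar x\ge0$, so $F(\bar x)\ge F^*$.

Let $l(x)=F(q)+\langle g,x-q\rangle$. This function is affine and lies below $F$, so
$$Wl(\bar x)=W_{t-1}l(x_{t-1})+\alpha l(v)\le W_{t-1}F(x_{t-1})+\alpha F^*+\alpha\langle g,v-x^*\rangle .$$
Moreover, $\bar x-q=\frac\alpha W(v-v_{t-1}-\xi_{t-1})$. Assumption 2.1, Lemma 3.3(1) and the inequality $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ give

$$\begin{aligned}W\big(F(\bar x)-F^*\big)\le{}& W_{t-1}\big(F(x_{t-1})-F^*\big)+\alpha\langle g,v-x^*\rangle\\&+\gamma\|A(v-v_{t-1})\|^2+\gamma\|A\xi_{t-1}\|^2 .\end{aligned} \tag{7}$$

For every $a$, we have $H(a)=H(u)+\langle v-x^*,a-u\rangle+D(a,u)$. Average this identity over $a=u_{t-1}$ and $a=\theta_{t-1}$ with weights $1-\kappa$ and $\kappa$:

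$$\begin{aligned}(1-\kappa)H(u_{t-1})+\kappa H(\theta_{t-1})={}&H(u)+\alpha\langle g,v-x^*\rangle\\&+(1-\kappa)D(u_{t-1},u)+\kappa D(\theta_{t-1},u).\end{aligned} \tag{8}$$

*Interference.* Suppose that $H(u)\le\Lambda$. By Lemma 3.3(3), both $\sum_j\varphi(u_j)$ and $\sum_j\varphi(u_{t-1,j})$ are at most $13R^2$. Theorem 3.1 therefore applies with our $k$. Since $2\gamma\rho_k\le\frac13\le1-\kappa$, it gives
$$\gamma\|A(v-v_{t-1})\|^2\le(1-\kappa)D(u_{t-1},u).$$
Combining this with (7) and (8), we find that $H(u)\le\Lambda$ implies

$$W\big(F(\bar x)-F^*\big)+H(u)+\kappa D(\theta_{t-1},u)\le\Psi . \tag{9}$$

*Continuity.* All terms on the left of (9) are non-negative. Thus $H(u)\le\Lambda$ implies $H(u)\le\Psi<\Lambda$, so $H(u)$ never equals $\Lambda$. At $\alpha=0$, convexity of $H$ gives $H(u)\le\Psi<\Lambda$. By the intermediate value theorem, $H(u)<\Lambda$ on all of $[0,\alpha_t]$. In particular, $H(u_t)<\Lambda$, and (9) holds at $\alpha=\alpha_t$.

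*Sampling noise.* At $\alpha=\alpha_t$ we have $x_t=\bar x+(\alpha_t/W_t)\xi_t$. By Assumption 2.1 and Lemma 3.3(1,4),
$$\mathbf E_t\big[W_tF(x_t)+\gamma\|A\xi_t\|^2\big]\le W_tF(\bar x)+\tfrac{3\gamma}2\mathbf E_t\|A\xi_t\|^2\le W_tF(\bar x)+\kappa D(\theta_{t-1},u_t).$$
The last step uses $3\gamma/p\le p/2$, which follows from $\sigma\ge1/p$. Since $H$ is separable,
$$\tfrac12\mathbf E_t[H(\theta_t)]=(\tfrac12-\kappa)H(\theta_{t-1})+\kappa H(u_t).$$
Substituting both relations into $\mathbf E_t[\Phi_t]$ and applying (9) gives
$$\mathbf E_t[\Phi_t]\le\Psi+(\tfrac12-\kappa)H(\theta_{t-1})=\Phi_{t-1}.\qquad∎$$

**Proof of Theorem 3.2.** Consider one run. Initially $\xi_0=0$, $H(u_0)\le R^2/2<\Lambda$, and
$$\Phi_0\le\frac{\Delta}{24\beta\sigma^2p^2}+\tfrac32\Big(\tfrac12\|x^*\|^2+\tau\|x^*\|_1\Big)=\tfrac34R^2=\frac\Lambda8 .$$

Let $\nu$ be the first time at which $\Phi_t\ge\Lambda$. By induction, Lemma 3.4 applies at every step $t\le\nu$. So $\Phi_{\min\{t,\nu\}}$ is a non-negative supermartingale, and for every $t$,

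$$\Pr(\nu\le t)\le\frac18,\qquad \mathbf E\big[(F(x_t)-F^*)\mathbf 1_{\nu>t}\big]\le\frac{\Phi_0}{W_t}\le\frac{18\beta\sigma^2R^2}{(t+1/p)^2}. \tag{10}$$

Run $i$ has length $T_i=\lfloor T/2^i\rfloor\ge(T+1)/2^i-1$, so $T_i+1/p\ge2^{-i}(T+1/p)$. Call the run *good* if its stopping time exceeds $T_i$. The run of length $0$ is always good, and the output is at least as accurate as the first good run. By independence and (10),
$$\mathbf E[F(x^{(T)})]-F^*\le\sum_{i\ge1}8^{-(i-1)}\,4^i\,\frac{18\beta\sigma^2R^2}{(T+1/p)^2}=\frac{144\beta\sigma^2R^2}{(T+1/p)^2}.$$
This proves (5).

For (a), $R^2=3R_0^2$ and $R^2/\tau^2=3\|x^*\|_1^2/R_0^2\le3s$. Since $sL^2\ge1$, we have $2+78sL^2\le k$, so (5) applies.

For (b), the loss is non-negative, so $\lambda\|x^*\|_1\le F^*$. Therefore
$$\beta R^2\le\beta\|x^*\|^2+2F^*+\Delta/18\le C,$$
and $R^2/\tau^2\le\beta C/\lambda^2$. Again (5) applies. ∎

### 3.2. Sparse vs. Global Eigenvalues

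The table compares the limits on $P$ for two kinds of design.

| Design | $N/\rho$ (Shotgun, APPROX) | $N/\sqrt\rho$ | $N/\sqrt{\rho_k}$ (Choke) |
|---|---|---|---|
| Any design with $\rho=\Theta(d)$ | $O(1)$ | $O(\sqrt d)$ | $\Omega\big(d/(\sqrt s\log d)\big)$ |
| Random signs, $s\log^3d\le n\le d$ | at most $n$ | $O(\sqrt{nd})$ | $\Theta(d)$ |

The first row uses only $\rho_k\le k$. Such designs arise in practice: Bradley et al. report $\rho\approx d/2$ for one single-pixel camera dataset.

In the second row, the original features have independent entries $\pm1/\sqrt n$. The trace gives $\rho\ge N/n$. Any fixed $k$ of these features form a matrix of norm $O(1+\sqrt{k/n}+t/\sqrt n)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound gives $\rho_k=O(1+k\log d/n)=O(1)$ with high probability.

The first term in Theorem 3.2(a) has a matching lower bound for the following class. A *sampling method* maintains a set $J$ of coordinates, initially empty. In each iteration it evaluates gradients at points supported on $J$ and draws a fresh uniform set of $P$ coordinates. A drawn coordinate may join $J$ only if its partial derivative was negative at some point evaluated so far. The output is non-negative and supported on $J$. APPROX and Choke, started at $0$, are sampling methods.

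**Theorem 3.5.** *Let $r,T\ge1$ be integers with $d\ge9rT$. For every $P$ and $\lambda\ge0$, there is a Lasso problem with $\rho_k\le4r$ for all $k$, and a minimizer $x^*$, such that every sampling method has*
$$\mathbf E[F(x^{(T)})]-F^*\ge\frac{\max\{(N/P)^2,4r\}\,\|x^*\|^2}{200\,(T+N/P)^2}.$$

**Proof.** We adapt the chain of Nesterov (2004). Fix an integer $1\le i\le4T$ and put $m=2i+1$. Let $M$ be the $m\times m$ tridiagonal matrix with diagonal $1$ and adjacent entries $-\frac12$. Take $r$ copies of each column of $M^{1/2}$, and choose $y$ with $M^{1/2}y=\frac12e_1+\lambda\mathbf 1$. Pad to $d$ features with orthonormal columns orthogonal to these columns and to $y$. After sign duplication, $\rho\le4r$.

Let $c_l$ be the signed total weight on column $l$ of $M^{1/2}$. Then
$$F(x)\ge\tfrac12c^TMc-\tfrac12c_1+\tfrac12\|y\|^2,$$
with equality if only positive copies of chain columns are used. Over vectors supported on the first $b$ entries, $\frac12c^TMc-\frac12c_1$ has minimum $-\frac{b}{4(b+1)}$, attained at $c_l=1-\frac l{b+1}$.

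Take $b=m$ and spread this vector evenly over the positive copies. This gives a minimizer with $\|x^*\|^2\le\frac{m+1}{3r}$. An output using no chain column beyond the $i$th therefore has error at least
$$\frac1{8(i+1)}\ge\frac{3r\|x^*\|^2}{16(i+1)^2}.$$

If $c$ is supported on the first $l$ entries, the partial derivatives for chain columns beyond $l+1$ equal $0$ or $2\lambda$. Thus an iteration advances at most one column along the chain, and does so with probability at most $2rp$.

If $4r\ge1/p^2$, taking $i=T$ proves the claim. Otherwise use the construction with $r=1$ and $i=\lceil4pT\rceil$. By Markov's inequality, at most $i$ advances occur with probability at least $\frac12$. The expected error is then at least $3\|x^*\|^2/(512(pT+1)^2)$, which suffices. ∎

### 3.3. Beyond $L_1$

The proofs of (5) and Theorem 3.2(a) use only Assumption 2.1, unit columns, and the constraint $x\ge0$. They therefore cover other smooth convex problems on the orthant, such as non-negative least squares, whether or not a penalty causes the sparsity.

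## 4. Implementation

### 4.1. Cost of an Iteration

We maintain $Ax_t$, $Az_t$ and $A\hat v_t$. Since $z_t-z_{t-1}$ is supported on $S_t$, updating them reads only the sampled columns.

These vectors determine $Aq_t$, and hence the vector $b_t\in\mathbb R^n$ of loss derivatives, for which $\nabla F(q_t)=A^Tb_t+\lambda\mathbf 1$. Starting from zero, we also maintain
$$m_t=(1-\kappa)m_{t-1}+\alpha_tb_t,\qquad c_t=(1-\kappa)c_{t-1}+\alpha_t .$$

Let $G_{t,j}=\langle A_j,m_t\rangle+\lambda c_t$. Suppose coordinate $j$ was last sampled at iteration $r<t$, with $r=0$ if it never was. Then $u_{r,j}=\theta_{r,j}$, and unrolling Step 2 gives
$$u_{t,j}=\theta_{r,j}-G_{t,j}+(1-\kappa)^{t-r}G_{r,j}.$$
So storing $r$, $\theta_{r,j}$ and $G_{r,j}$ reduces each update to one inner product. Between visits, $W_tx_{t,j}$ grows by $\alpha_tz_{r,j}$ per iteration, so $x$ can also be updated lazily.

An iteration costs $O(n)$ operations plus a constant number per non-zero in the sampled columns. Its parallel depth is $O(\log(n+P))$. For dense data the work is $O(nP)$, as for Shotgun. For very sparse data and small $P$, the $O(n)$ term is an extra cost.

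### 4.2. Choosing $\tau$

Let $\lambda>0$. By (2), $\Delta\le\frac\beta2\|x^*\|_1^2$, so $\tau^*\le2\|x^*\|_1\le2F(0)/\lambda$. Run Choke with $\tau=2^i\lambda/\beta$ for $i=0,1,\dots$, up to the first value exceeding $2F(0)/\lambda$, and keep the best output.

Either some grid point lies in $[\tau^*,2\tau^*]$, or the first point $\lambda/\beta$ exceeds $\tau^*$. In both cases that point has $\tau\ge\tau^*$ and $\beta R^2\le5C$. Since $R^2/\tau^2$ decreases in $\tau$, the value $k=\lceil80sL^2\rceil$ remains admissible.

Thus, for $P\le N/\sqrt{\rho_k}$ and $\sigma=N/P$, the expected error is at most $720\,C/(1+PT/N)^2$. The search makes $O(\log(2+\beta F(0)/\lambda^2))$ calls of $T$ iterations each and needs no knowledge of $x^*$.

## 5. Discussion

We have shown that a sparse solution permits more parallel updates. Linear speedup extends from order $d/\rho$ to order $d/\sqrt{\rho_k}$ with $k=O(s\log^2d)$, at the accelerated rate and under Shotgun's smoothness assumption.

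The guarantee concerns a new synchronous algorithm and does not extend the range of unmodified Shotgun. We have not optimized the constants or run experiments. It remains open whether $k$ can be reduced to $O(s\log d)$, and whether $\tau$ can be adapted within a single run at constant overhead.
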